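\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\prob}{\mathtt{Pr}}
\newcommand{\spr}{\mathtt{spr}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\start}{\mathit{start}}
\newcommand{\sink}{\mathit{stop}}
\newcommand{\ve}[1]{\mathbf{#1}}

\title{Short Proofs of Undecidability for Model Checking\\
Probabilistic Temporal-Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the three undecidability theorems of van der Meyden and Patra on model checking time and probability in finite partially observed Markov chains. For an agent with synchronous perfect recall, we show that the formula $EF(\prob_i(p)>c)$ is undecidable for each fixed rational $c$ with $0<c<1$, the chain being the input. The proof is a one-step reduction from Post's correspondence problem and does not use probabilistic automata. The same chain shows that second order quantification into linear comparisons of probabilities is undecidable. For existentially quantified polynomial equations between probabilities at several times, a fixed chain with three states suffices, and Matiyasevich's theorem is not needed. The only undecidability result that we assume is Post's.
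\end{abstract}

\section{Introduction}

An agent that watches a Markov chain through partial observations has, at each moment, a conditional probability distribution over the current state. A basic verification question is whether the probability it gives to some fact can ever exceed a threshold. Such questions can be written in logics of time, knowledge and probability \cite{Halpern}, and one would like to know when they can be answered by an algorithm.

On the positive side, Beauquier, Rabinovich and Slissenko \cite{BRS} showed that a monadic logic of time and probability can be model checked, provided that the thresholds avoid an exceptional set of arbitrarily small measure. Van der Meyden and Patra \cite{MP,MPfull} proved three negative results. Their principal one is that the threshold question above is undecidable for an agent with perfect recall. The other two concern extensions of the logic of \cite{BRS}, by second order quantification into probability terms and by polynomial combinations of such terms.

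Their proofs start from substantial theorems. The first two results rest on the undecidability of emptiness for probabilistic finite automata, due to Nasu and Honda \cite{NH}. Rote's streamlined proof of that theorem takes about three pages \cite{Rote24}, after which the automaton must still be simulated by a chain. The third result rests on Matiyasevich's solution of Hilbert's tenth problem \cite{Mat}.

We prove all three results without either theorem. Much of the work in the known proofs for probabilistic automata goes into making a numerical test for equality of words fit stochastic matrices and a strict threshold. For an observing agent this work can be avoided, because \emph{conditioning does the normalization}. Nonnegative matrices can be scaled down, and the unused probability sent to a state that the agent recognizes. As long as that state is not seen, the scale cancels from the agent's probabilities. It then suffices to find two polynomials with nonnegative coefficients whose comparison tests equality, and for integers $x,y$ we have
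\[
1+x+4xy>y+2x^2+2y^2 \quad\text{iff}\quad x=y .
\]
The six terms of this inequality become the hidden states.

For the polynomial extension, we use a chain that counts the heads in a sequence of coin tosses. Its state probabilities at time $t$ yield both $t$ and $2^t$ by division. Having $2^t$ available lets us replace Matiyasevich's theorem by an elementary lemma, which we prove in full.

Section~\ref{sec:lang} recalls the definitions, Section~\ref{sec:results} gives the proofs, and Section~\ref{sec:concl} concludes. After each proof we compare it with earlier work and identify the ideas that it borrows.

\section{Probabilistic Knowledge}\label{sec:lang}

We use the semantics of \cite{MP}. One agent, called $i$, and small fragments of the logics are enough for the results, so we define only these.

\subsection{Partially Observed Markov Chains}

A \emph{partially observed discrete-time Markov chain} (PO-DTMC) is a tuple $M=(S,PI,PT,O,\pi)$. Here $S$ is a finite set of states, $PI$ is an initial distribution and $PT$ is a stochastic matrix, both rational. In state $s$ the agent observes $O(s)$, and the atomic propositions in $\pi(s)$ are true.

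A \emph{run} is an infinite sequence $r$ of states with $PI(r(0))>0$ and $PT(r(m),r(m+1))>0$ for all $m\in\Nat=\{0,1,\ldots\}$. The runs carry the usual Markov measure $\mu$. Every event that we measure depends on only finitely many times. A \emph{point} is a pair $(r,m)$ of a run and a time, and its \emph{history} is the word $O(r(0))\ldots O(r(m))$.

\subsection{Probabilistic Temporal Epistemic Logic}

Under the \emph{synchronous perfect recall} semantics, the agent's information at a point is the history of that point. Thus, at a point $(r,m)$ with history $\eta$, the term $\prob_i(p)$ has the value
\[
\mu(\,p\text{ is true at time }m \mid \text{the history at time }m\text{ is }\eta\,).
\]
We have $M\models^\spr EF\phi$ if, for each state $s$ with $PI(s)>0$, some run starting at $s$ has a point where $\phi$ holds. When there is only one such state, this says that $\phi$ holds at some point.

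\subsection{Probabilistic Monadic Second Order Logic}

This logic has variables $t$ ranging over $\Nat$ and variables $X$ ranging over finite subsets of $\Nat$. Formulas are evaluated on a run. They are built by Boolean connectives and quantifiers from the atoms $p(t)$, $X(t)$ and $t<t'$, and from comparisons
\[
f(\prob(\phi_1),\ldots,\prob(\phi_m))\bowtie c .
\]
Here $f$ is a rational polynomial, $c$ is rational, and $\bowtie$ is one of $<,\le,=,\ge,>$. The term $\prob(\phi)$ denotes the measure of the set of runs satisfying $\phi$, for the current values of the variables. For a sentence $\phi$, we write $M\models\phi$ if it holds on all runs.

The logic of \cite{BRS} allows only comparisons $\prob(\phi)\bowtie c$ in which $\phi$ has no free set variables. Binding a set variable of $\phi$ from outside $\prob(\phi)$ is called second order \emph{quantifying-in}. A \emph{mixed-time polynomial atomic probability formula} is a sentence
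\[
\exists t_1\ldots t_k\,\bigl(f(\prob(\phi_1),\ldots,\prob(\phi_m))=0\bigr)
\]
in which each $\phi_l$ is an atomic proposition applied to one of $t_1,\ldots,t_k$.

\section{Undecidability Results}\label{sec:results}

\subsection{Background}

An instance of \emph{Post's correspondence problem} (PCP) consists of a finite alphabet $\Sigma$ and two morphisms $g,h:\Sigma^*\to\{1,2\}^*$. A \emph{solution} is a nonempty word $w$ with $g(w)=h(w)$. It is undecidable whether a given instance has a solution \cite{Post}.

Let $x_w$ and $y_w$ be the numbers with decimal expansions $g(w)$ and $h(w)$, where the empty expansion denotes $0$. Since the digit $0$ is not used, a nonempty word $w$ is a solution iff $x_w=y_w$. Appending a letter $a\in\Sigma$ acts by
\begin{equation}\label{eq:rec}
x_{wa}=\alpha_a x_w+\beta_a,\qquad y_{wa}=\gamma_a y_w+\delta_a,
\end{equation}
where $\alpha_a=10^{|g(a)|}$, $\beta_a=x_a$, $\gamma_a=10^{|h(a)|}$ and $\delta_a=y_a$ are natural numbers. This encoding goes back to Paterson \cite{Paterson}.

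\subsection{Perfect Recall Semantics}

The following is the theorem of \cite[Section 4.2]{MP}, with the threshold fixed in advance.

\begin{theorem}\label{thm:pr}
Fix a rational $c$ with $0<c<1$ and an atomic proposition $p$. It is undecidable, given a PO-DTMC $M$ with one agent, whether $M\models^\spr EF(\prob_i(p)>c)$.
\end{theorem}

\begin{proof}
Take an instance of PCP, and put $G=1+x+4xy$ and $H=y+2x^2+2y^2$. With $d=x-y$ we have $G-H=(1-d)(1+2d)$. So, for integers $x$ and $y$,
\begin{equation}\label{eq:test}
G>H\quad\text{iff}\quad x=y .
\end{equation}
Let $\bar c=1-c$, and list the terms of $cG$ and of $\bar cH$ in the row vector
\[
\ve v(x,y)=(\,c,\ cx,\ 4cxy,\ \bar cy,\ 2\bar cx^2,\ 2\bar cy^2\,).
\]
Its entries are positive multiples of the six monomials of degree at most two. Each entry of $\ve v(\alpha_ax+\beta_a,\gamma_ay+\delta_a)$ expands into these same monomials with nonnegative coefficients. The expansion therefore gives a nonnegative rational $6\times6$ matrix $A_a$ such that, by \eqref{eq:rec},
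\begin{equation}\label{eq:step}
\ve v(x_w,y_w)\,A_a=\ve v(x_{wa},y_{wa})\qquad\text{for all }w\in\Sigma^*.
\end{equation}
Choose an integer $N$ larger than every row sum of $\sum_aA_a$, and define $M$ as follows.
\begin{enumerate}
\item The states are $\start$, $\sink$ and the pairs $(j,a)\in\{1,\ldots,6\}\times\Sigma$. All runs begin at $\start$.
\item $PT((j,a),(k,b))=A_b(j,k)/N$ and $PT(\start,(k,b))=A_b(1,k)/N$. All remaining probability goes to $\sink$, which is absorbing.
\item The agent observes $a$ in state $(j,a)$, and a new symbol $\#$ in $\start$ and $\sink$.
\item The proposition $p$ is true exactly in the states $(j,a)$ with $j\le3$.
\end{enumerate}

After a history ending in $\#$, we have $\prob_i(p)=0$. Every other history has the form $\#w$ with $w=a_1\ldots a_m\in\Sigma^+$. For any such word $w$, the probability of producing the history $\#w$ and being in state $(k,a_m)$ at time $m$ is the $k$-th entry of
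\[
\frac{(1,0,0,0,0,0)\,A_{a_1}\cdots A_{a_m}}{N^m}=\frac{\ve v(x_w,y_w)}{cN^m}.
\]
The equality follows from \eqref{eq:step} and $\ve v(0,0)=(c,0,0,0,0,0)$. The first entry is positive, so the history $\#w$ does occur. Conditioning on it cancels the denominator and leaves
\[
\prob_i(p)=\frac{cG}{cG+\bar cH},
\]
with $G$ and $H$ evaluated at $(x_w,y_w)$. This exceeds $c$ iff $G>H$, which by \eqref{eq:test} holds iff $w$ is a solution. Hence $M\models^\spr EF(\prob_i(p)>c)$ iff the instance has a solution.
\end{proof}

The proof in \cite{MP} simulates a given probabilistic automaton by a chain that displays the automaton's input letters. Item 3 above keeps this device. The same route through automata is taken in recent work on probabilistic hyperproperties \cite{CF}.

The proofs of undecidability for automata that start from PCP are of two kinds; Rote \cite{Rote24} surveys both, as well as the counter machine proof of Condon and Lipton. The first kind \cite{NH,GO} encodes words by binary fractions and combines automata to test the fractions for equality. It then needs a further construction to obtain a strict threshold. Recent expositions are \cite[Section 5]{Rote24} and \cite[Theorem 4.3]{Bollig}.

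The second kind is the closest to our proof. Claus \cite{Claus} and Blondel and Canterini \cite{BC} use matrices that track the monomials of degree at most two, and we take this idea from them. They obtain a weighted automaton with signed coefficients, and make it stochastic by the method of Turakainen \cite{Tur}. In Rote's refinement \cite[Sections 2.4--2.7]{Rote25}, this conversion has four steps.

Our proof needs neither the signed automaton nor the extra construction for strictness. Each of the six monomials occurs on exactly one side of \eqref{eq:test}, so the signs are absorbed into the labelling by $p$. Padding with a sink state is standard, but here the sink is observed, so its probability requires no compensation. Finally, the empty word is excluded simply because $p$ is false at $\start$.

\subsection{Clock Semantics}

Under the \emph{clock} semantics the agent knows only the time and its current observation, so its probabilities are quotients of ordinary terms $\prob(\phi)$. This leads \cite[Section 4.3]{MP} to two theorems about the monadic logic, neither of which mentions the agent. We begin with quantifying-in.

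\begin{theorem}\label{thm:qi}
It is undecidable whether $M\models\phi$, given a PO-DTMC $M$ and a sentence $\phi$ with linear comparisons of probability terms and second order quantifying-in.
\end{theorem}

\begin{proof}
Take the chain of Theorem~\ref{thm:pr}. For each observation $o\in\Sigma\cup\{\#\}$, introduce a set variable $X_o$ and a proposition $\obs_o$ that is true in the states where $o$ is observed. Let
\[
\kappa\;=\;\forall t'\le t\ \bigwedge_o\bigl(X_o(t')\Leftrightarrow\obs_o(t')\bigr).
\]
For given values of the variables, $\kappa$ holds either on no run or on exactly the runs with one particular history at time $t$. Every history that occurs is obtained in this way. Hence the sentence
\[
\exists t\,\exists (X_o)_o\,\bigl(\prob(\kappa\wedge p(t))-c\cdot\prob(\kappa)>0\bigr)
\]
says that $\prob_i(p)>c$ after some history. This is the case iff the PCP instance has a solution.
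\end{proof}

The use of set variables to name a history is from \cite{MP}. We remark that the linear combination is dispensable. Add to the state an independent bit that is chosen at time $0$ and never changes, and let $q$ say that it is $1$, an event of probability $c$. The comparison above is then equivalent to $\prob\bigl((\kappa\wedge p(t))\vee(\neg\kappa\wedge q(t))\bigr)>c$.

For polynomial comparisons we use the following form of the theorem of Davis, Putnam and Robinson \cite{DPR}. A reader who accepts Hilbert's tenth problem as a starting point, as \cite{MP} does, needs no proof of it, since that problem is the special case where the powers do not occur. So that nothing deep is assumed, we derive it from PCP at the end of this section.

\begin{lemma}\label{lem:exp}
It is undecidable, given a polynomial $P$ with integer coefficients, whether the equation $P(t_1,\ldots,t_k,2^{t_1},\ldots,2^{t_k})=0$ has a solution in $\Nat$.
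\end{lemma}

\begin{theorem}\label{thm:mixed}
There is a fixed PO-DTMC $M$ with three states, and also one with four, for which it is undecidable whether $M\models\psi$ for a given mixed-time polynomial atomic probability formula $\psi$.
\end{theorem}

\begin{proof}
Toss a fair coin at each step, and let the state be the number of heads so far, capped at $2$. (For four states, cap it at $3$.) The observations are irrelevant. Let $p$ be true only in state $0$, and $q$ only in state $1$. Then $\prob(p(t))=2^{-t}$ and $\prob(q(t))=t\,2^{-t}$, so
\[
t=\frac{\prob(q(t))}{\prob(p(t))},\qquad 2^t=\frac1{\prob(p(t))}.
\]
Given $P$ of total degree $d$ as in Lemma~\ref{lem:exp}, substitute these quotients for each $t_j$ and $2^{t_j}$, and multiply by the nonzero number $\prod_j\prob(p(t_j))^d$. The result is an integer polynomial $f$ in the terms $\prob(p(t_j))$ and $\prob(q(t_j))$. Then $M\models\exists t_1\ldots t_k\,(f=0)$ iff the given equation has a solution.
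\end{proof}

The idea of recovering $t$ from $t\,2^{-t}$ and $2^{-t}$ is due to \cite{MP}, where these sequences are obtained as rational linear combinations of the state probabilities of a four-state chain. For the coin they are state probabilities themselves, so no linear algebra is needed. Using the second quotient as well is what removes the dependence on Matiyasevich's theorem.

It remains to prove the lemma. We apply the masking method of Jones and Matiyasevich \cite{JM} to the recurrences \eqref{eq:rec}, in place of their register machines. The two auxiliary relations in the proof, and the way they are defined, are standard in that method.

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Consider finite systems of equations, in unknowns ranging over $\Nat$, that are built from integer polynomials and exponentiation to base $2$. By naming exponents with new unknowns and summing squares, such a system can be turned into one equation of the required form. With extra unknowns we can express inequalities, and hence quotients and remainders. We can also express the following two relations.

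\emph{Powers.} Let $b\ge1$ and put $e=b(n+1)+1$. From $b<2^b$ we get $b^n<2^e-b$. Since $2^e\equiv b\pmod{2^e-b}$, the number $b^n$ is the remainder of $2^{en}$ on division by $2^e-b$.

\emph{Masks.} Write $x\sqsubseteq y$ if each binary digit of $x$ is at most the corresponding digit of $y$. Modulo $2$, the polynomial $(1+T)^y$ is the product of the factors $1+T^{2^j}$ over the positions $j$ where $y$ has binary digit $1$. So $x\sqsubseteq y$ iff $\binom yx$ is odd. For the even base $b=2^{y+1}$, the numbers $\binom yj$ are the digits of $(1+b)^y$. Hence $x\sqsubseteq y$ iff $\lfloor(1+b)^y/b^x\rfloor$ is odd.

Now take an instance of PCP. Fix a power of two $K$ larger than $|\Sigma|$ and larger than all $\alpha_a+\beta_a$ and $\gamma_a+\delta_a$. Use unknowns $\ell,n,z,I$, and $I_a,U_a,V_a$ for $a\in\Sigma$. Writing $D=2^\ell$ and $B=KD$, impose the conditions
\begin{gather}
n\ge1,\qquad (B-1)I+1=B^n,\qquad \textstyle\sum_aI_a=I,\qquad I_a\sqsubseteq I,\label{eq:word}\\
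U_a\sqsubseteq(D-1)I_a,\qquad V_a\sqsubseteq(D-1)I_a,\label{eq:mask}\\
\textstyle B\sum_a(\alpha_aU_a+\beta_aI_a)=\sum_aU_a+zB^n,\label{eq:x}\\
\textstyle B\sum_a(\gamma_aV_a+\delta_aI_a)=\sum_aV_a+zB^n.\label{eq:y}
\end{gather}

Suppose that these hold, and read all numbers in base $B$, which is a power of two. By \eqref{eq:word}, $I$ consists of $n$ ones, and each $I_a$ keeps some of them. The sum $\sum_aI_a$ has no carries, because $|\Sigma|<B$. So, for each position $j<n$, exactly one letter $a=a_j$ has a $1$ in position $j$ of $I_a$. Let $w=a_0\ldots a_{n-1}$. By \eqref{eq:mask}, we have $U_a=\sum_{j:\,a_j=a}\xi_jB^j$ for some digits $\xi_j<D$. Equation \eqref{eq:x} now reads
\[
\sum_{j<n}(\alpha_{a_j}\xi_j+\beta_{a_j})B^{j+1}=\sum_{j<n}\xi_jB^j+zB^n .
\]
Each coefficient on the left is less than $KD=B$. Comparing digits, and writing $\xi_n$ for $z$, gives $\xi_0=0$ and $\xi_{j+1}=\alpha_{a_j}\xi_j+\beta_{a_j}$ for $j<n$. Thus $z=x_w$, by \eqref{eq:rec}. In the same way, \eqref{eq:y} gives $z=y_w$, so $w$ is a solution.

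Conversely, let $w=a_0\ldots a_{n-1}$ be a solution. Choose $\ell$ so that $D$ exceeds $z=x_w=y_w$, and let $I=\sum_{j<n}B^j$. In each position $j$ with $a_j=a$, give $I_a$, $U_a$ and $V_a$ the digits $1$, $x_{a_0\ldots a_{j-1}}$ and $y_{a_0\ldots a_{j-1}}$ respectively, and put zeros elsewhere. The last two digits are at most $z<D$, and \eqref{eq:word}--\eqref{eq:y} hold.
\end{proof}

\section{Conclusion}\label{sec:concl}

The three undecidability theorems of \cite{MP} all follow from the recurrences \eqref{eq:rec}. An agent with perfect recall can be made to track them through six hidden weights, and set variables can name that agent's observations. Polynomial comparisons can check the recurrences using only the probabilities of no head and of one head in a sequence of coin tosses. These arguments do not address the exceptional thresholds of \cite{BRS}, which are tied to the Skolem problem for linear recurrences.

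\end{document}
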